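\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Bin}{\mathcal{B}}

\begin{document}

\title[Eigenvalue multiplicities of increasing trees]{A short proof of the central limit theorem for eigenvalue multiplicities of recursive and binary increasing trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dadedzi and Wagner showed that the multiplicity of a fixed tree eigenvalue in a random recursive tree is asymptotically normal, with mean and variance asymptotic to positive multiples of the number of vertices. Their proof rests on a general theorem of Holmgren and Janson. We give a short, self-contained proof in which one telescoping identity is applied in turn to the mean, the variance and the characteristic function. The same proof covers binary increasing trees and Laplacian eigenvalues. In each case, the mean and variance constants are positive exactly when the eigenvalue has an eigenvector vanishing at the root in some tree of the family.
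\end{abstract}

\maketitle

\section{Introduction}

Large random trees tend to have eigenvalues of very high multiplicity. Bhamidi, Evans and Sen \cite[Theorem 4.1]{BES} proved for many models that the proportion of the spectrum taken up by a fixed number $\alpha$ converges to a constant, and they gave a sufficient condition for this constant to be positive.

\medskip

Dadedzi and Wagner \cite{DW} determined the fluctuations for random recursive trees and random binary increasing trees. If $\alpha$ is an eigenvalue of some tree in the family, then its multiplicity is asymptotically normal, and its mean and variance are of linear order. They also obtained a counterpart for the Laplacian matrix. They use interlacing to show that the multiplicity is an additive functional with a bounded toll function, and then appeal to a theorem of Holmgren and Janson \cite{HJ}. The probabilistic work lies in that theorem. Its proof combines a representation of the trees by independent time stamps, covariance calculations for fringe subtree counts, normal approximation for sums of dependent variables, and a truncation argument.

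\medskip

We know of no earlier proof for general $\alpha$ that avoids \cite{HJ}. The obstacle is that the toll depends on the entire tree and need not become small as the tree grows. For instance, the theorem of Ralaivaosaona and Wagner \cite{RW} requires the mean absolute toll to tend to $0$. Fuchs, Holmgren, Mitsche and Neininger \cite{FHMN} studied the independence number, which is equivalent to the case $\alpha=0$. They point out that the results of Devroye \cite{Devroye} and of Hwang and Neininger \cite{HN} do not cover it, and they too rely on \cite{HJ}.

\medskip

In this paper we prove the theorem of Dadedzi and Wagner directly; see Theorem~\ref{thm:main}. All we use about the random trees is that they are uniformly distributed and split into two smaller trees of the same kind. The split leads to the quicksort recurrence, whose classical solution (see for example \cite{HN}) is a telescoping sum. We apply this solution three times: to the mean, to the variance, and to the distance between the characteristic function and that of a normal variable. No subtree covariance formulas, higher moments or previously known central limit theorems are needed.

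\medskip

The third application follows a principle of Pittel \cite{Pittel}: when mean and variance are nearly linear, the normal law with the same two moments nearly satisfies the recurrence. What makes it work here is that a bounded centred toll changes the characteristic function at $t$ by only $\Oh(t^2\sqrt n)$, however it depends on the tree. Such an error is summable against the weights in the telescoping sum.

\medskip

The linear algebra also becomes shorter if one counts only the eigenvectors that vanish at the root. The toll is then $0$ or $1$, for the adjacency matrix and the Laplacian alike, and the mean constant is a series of non-negative terms. Our subject is the limit theorem, including the positivity of both constants. We do not rederive the explicit values of the constants for $\alpha=0$ found in \cite[Section 4]{DW}.

\section{Preliminaries}

This section fixes notation and collects the three elementary facts on which the proof is built: the distribution of the split, the telescoping identity, and the bound on the toll.

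\subsection{Increasing trees and their splits}\label{sec:split}

A \emph{recursive tree} is a rooted tree with vertices labelled $1,2,\ldots,n$ so that labels increase away from the root. A \emph{binary increasing tree} is defined in the same way, except that each vertex has a left and a right position, each holding at most one child. We allow the empty binary tree. Let $\Rec_n$ and $\Bin_n$ be uniformly random trees with $n$ vertices from these two families. The \emph{fringe subtree} at a vertex is formed by that vertex and its descendants. We regard subtrees as increasing trees by relabelling them in an order-preserving way.

\medskip

From now on, one of the two families is fixed. Define the \emph{size} of a recursive tree to be its number of vertices, and that of a binary increasing tree to be its number of vertices plus one. The size is the number of places where a new vertex can be inserted, so in both families there are $(n-1)!$ trees of size $n$. Let $\Tree_n$ be a uniformly random one, so that $\Tree_n$ is $\Rec_n$ or $\Bin_{n-1}$.

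\medskip

A tree $T$ of size $n\geq2$ \emph{splits} into two trees $T'$ and $T''$ whose sizes add up to $n$. In a recursive tree, we delete the edge between $1$ and $2$, and let $T'$ and $T''$ be the components of $1$ and $2$ respectively. In a binary tree, we delete the root and take the left and right branches. A given pair of trees of sizes $j$ and $n-j$ arises from exactly $\binom{n-2}{j-1}$ trees $T$, one for each way of distributing the labels. The pair therefore has probability
\[
\frac{1}{(n-1)!}\binom{n-2}{j-1}=\frac1{n-1}\cdot\frac1{(j-1)!}\cdot\frac1{(n-j-1)!}.
\]
This proves the well-known \emph{splitting property}: the size $J=J_n$ of $\Tree_n'$ is uniform on $\{1,\ldots,n-1\}$, and given $J=j$, the trees $\Tree_n'$ and $\Tree_n''$ are independent copies of $\Tree_j$ and $\Tree_{n-j}$.

\subsection{A telescoping identity}

For a real sequence $(a_n)_{n\geq1}$, write
\[
\bar a_n=\Ex(a_J+a_{n-J})=\frac{2}{n-1}\sum_{j=1}^{n-1}a_j\qquad(n\geq2).
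\]

\begin{lem}\label{lem:tel}
Put $b_n=a_n-\bar a_n$. For all $n\geq2$,
\begin{align}
\frac{\bar a_{n+1}}{n+1}&=\frac{\bar a_n}{n}+\frac{2b_n}{n(n+1)},\label{eq:step}\\
\frac{a_n}{n}&=a_1+\frac{b_n}{n}+\sum_{k=2}^{n-1}\frac{2b_k}{k(k+1)}.\label{eq:sum}
\end{align}
In particular, if $b_n=\Oh(n^\gamma)$ with $0\leq\gamma<1$, then
\[
a_n=\Big(a_1+\sum_{k=2}^\infty\frac{2b_k}{k(k+1)}\Big)n+\Oh(n^\gamma).
\]
\end{lem}

\begin{proof}
We have $n\bar a_{n+1}=(n-1)\bar a_n+2a_n=(n+1)\bar a_n+2b_n$, which is \eqref{eq:step}. Summing, and using $\bar a_2/2=a_1$, gives \eqref{eq:sum}. For the last claim, note that the terms with $k\geq n$ contribute $\Oh(n^{\gamma-1})$ to the series.
\end{proof}

\subsection{Eigenvalues and the toll function}

Fix a real number $\alpha$. Throughout, $M_T$ denotes either the adjacency matrix or the Laplacian matrix of $T$, so that
\[
(M_Tx)_v=\sum_{u\sim v}x_u\qquad\text{or}\qquad (M_Tx)_v=\sum_{u\sim v}(x_v-x_u)
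\]
respectively. Let $N_\alpha(T)$ be the multiplicity of $\alpha$ as an eigenvalue of $M_T$. We will work with
\[
G_\alpha(T)=\dim W(T),\qquad W(T)=\{x: M_Tx=\alpha x\text{ and $x$ vanishes at the root}\},
\]
where $N_\alpha=G_\alpha=0$ for the empty tree. As $W(T)$ is cut out of the eigenspace by one linear condition,
\begin{equation}\label{eq:NG}
0\leq N_\alpha(T)-G_\alpha(T)\leq1.
\end{equation}

By the \emph{toll} of a real-valued function $F$ on our family, we mean the function
\[
f(T)=F(T)-F(T')-F(T''),
\]
defined on trees of size at least $2$.

\begin{lem}\label{lem:toll}
The toll $g_\alpha$ of $G_\alpha$ takes values in $\{0,1\}$.
\end{lem}

\begin{proof}
Suppose that a vector $x$ vanishes at the root of $T$ and at the roots of $T'$ and $T''$, where these exist. Then $x$ vanishes at both ends of every edge removed in the split, so these edges contribute nothing to $M_Tx$. Hence $x\in W(T)$ if and only if its restrictions lie in $W(T')$ and $W(T'')$. This identifies $W(T')\oplus W(T'')$ with the subspace of those $x\in W(T)$ that vanish at the roots of $T'$ and $T''$.

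This subspace has codimension at most $1$. In a recursive tree, the only additional condition is $x_2=0$. In a binary tree, the eigenvalue equation at the root says that the values of $x\in W(T)$ at the children of the root sum to $0$, so again one condition suffices.
\end{proof}

\section{The central limit theorem}

All the analysis is contained in the following proposition.

\begin{prop}\label{prop:clt}
Let $F$ be a real-valued function on recursive trees or on binary increasing trees whose toll $f$ is bounded, and put
\begin{equation}\label{eq:mu}
\mu=F(\Tree_1)+\sum_{k=2}^\infty\frac{2\,\Ex f(\Tree_k)}{k(k+1)}.
\end{equation}
There is a constant $\sigma^2\geq0$ such that
\[
\Ex F(\Tree_n)=\mu n+\Oh(1),\qquad \Var F(\Tree_n)=\sigma^2n+\Oh(\sqrt n),\qquad
\frac{F(\Tree_n)-\mu n}{\sqrt n}\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
\end{prop}

\begin{proof}
Let $m_n$ and $v_n$ be the mean and variance of $F(\Tree_n)$. All implied constants depend on $F$ only.

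\medskip

\textbf{The mean.} By the splitting property, $m_n-\bar m_n=\Ex f(\Tree_n)=\Oh(1)$. So $m_n=\mu n+\Oh(1)$ by Lemma~\ref{lem:tel}.

\medskip

\textbf{The variance.} For $n\geq2$, write $F(\Tree_n)-m_n=S_n+D_n$, where
\[
S_n=\big(F(\Tree_n')-m_J\big)+\big(F(\Tree_n'')-m_{n-J}\big),\qquad D_n=f(\Tree_n)+m_J+m_{n-J}-m_n.
\]
Given $J$, the two summands of $S_n$ are independent and centred. Thus $\Ex S_n^2=\bar v_n$ and $\Ex S_n=0$, whence also $\Ex D_n=0$. By the estimate for the mean, $|D_n|\leq c$ for a constant $c$. Set $w_n=1+\bar v_n/n$. The Cauchy--Schwarz inequality gives
\[
|v_n-\bar v_n|=\big|2\,\Ex(S_nD_n)+\Ex D_n^2\big|\leq2c\sqrt{\bar v_n}+c^2\leq(2c+c^2)\sqrt n\,w_n.
\]
Now \eqref{eq:step} shows that $w_{n+1}\leq\big(1+\Oh(n^{-3/2})\big)w_n$, so $w_n$ is bounded. Therefore $\bar v_n=\Oh(n)$ and $v_n-\bar v_n=\Oh(\sqrt n)$, and Lemma~\ref{lem:tel} yields $v_n=\sigma^2n+\Oh(\sqrt n)$ for some $\sigma^2\geq0$.

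\medskip

\textbf{The characteristic function.} For real $t\neq0$, let
\[
\varphi_n(t)=\Ex e^{it(F(\Tree_n)-m_n)},\qquad \psi_n(t)=e^{-v_nt^2/2},\qquad d_n(t)=\frac{|\varphi_n(t)-\psi_n(t)|}{t^2}.
\]
We have $d_1(t)=0$. Also, $d_k(t)\to0$ as $t\to0$ for each fixed $k$, since $\varphi_k(t)$ and $\psi_k(t)$ are both $1-v_kt^2/2+o(t^2)$.

For real $S$ and $D$, the expression
\[
e^{it(S+D)}-e^{itS}-itD=e^{itS}(e^{itD}-1-itD)+itD(e^{itS}-1)
\]
has modulus at most $t^2(D^2/2+|DS|)$. Substitute $S_n$ and $D_n$ and take expectations. Since $\Ex D_n=0$, $|D_n|\leq c$ and $\Ex|S_n|\leq\sqrt{\bar v_n}=\Oh(\sqrt n)$, we get
\[
\varphi_n(t)=\Ex e^{itS_n}+\Oh(t^2\sqrt n)=\Ex\big(\varphi_J(t)\varphi_{n-J}(t)\big)+\Oh(t^2\sqrt n).
\]
Moreover, $v_n-v_J-v_{n-J}=\Oh(\sqrt n)$, and $|e^{-x}-e^{-y}|\leq|x-y|$ for $x,y\geq0$. Thus we also have
\[
\psi_n(t)=\Ex\big(\psi_J(t)\psi_{n-J}(t)\big)+\Oh(t^2\sqrt n).
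\]
All the factors have modulus at most $1$, so $|\varphi_J\varphi_{n-J}-\psi_J\psi_{n-J}|\leq t^2(d_J+d_{n-J})$. Subtracting the last two displays, we find that
\[
d_n(t)-\bar d_n(t)\leq C\sqrt n
\]
with $C$ independent of $n$ and $t$. Trivially, the left side is also at most $d_n(t)$. Hence, by \eqref{eq:sum},
\[
\frac{d_n(t)}{n}\leq\frac{C}{\sqrt n}+\sum_{k=2}^\infty\frac{2\min\{d_k(t),C\sqrt k\}}{k(k+1)}.
\]
The series does not involve $n$, and it tends to $0$ as $t\to0$ by dominated convergence. Taking $t=s/\sqrt n$ with $s\neq0$ fixed, we obtain
\[
\big|\varphi_n(s/\sqrt n)-\psi_n(s/\sqrt n)\big|=s^2\,\frac{d_n(s/\sqrt n)}{n}\longrightarrow0.
\]
Since $\psi_n(s/\sqrt n)\to e^{-\sigma^2s^2/2}$ and $m_n=\mu n+\Oh(1)$, L\'evy's continuity theorem completes the proof.
\end{proof}

We now return to eigenvalues. For a non-empty tree $H$, let $M_H^*=M_H$ in the adjacency case. In the Laplacian case, let $M_H^*$ be the modified Laplacian of \cite{DW}, that is, $M_H$ with the diagonal entry of the root increased by $1$. Call $\alpha$ \emph{admissible} if it is an eigenvalue of $M_H^*$ for some $H$ in the family. Every rooted tree has an increasing labelling, so in the adjacency case this just means that $\alpha$ is an eigenvalue of a tree, or of a binary tree, respectively.

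The next statement contains Theorems 3.1 and 3.3 of \cite{DW}, along with the positivity of the constants proved in Sections 3.1 and 3.2 of that paper.

\begin{thm}\label{thm:main}
Fix a real number $\alpha$, one of the two families of trees, and either the adjacency matrix or the Laplacian matrix. Let $X_n$ be the multiplicity $N_\alpha(\Rec_n)$ or $N_\alpha(\Bin_n)$, according to the family. There are constants $\mu_\alpha$ and $\sigma_\alpha^2$, depending on these choices, such that
\[
\Ex X_n=\mu_\alpha n+\Oh(1),\qquad \Var X_n=\sigma_\alpha^2n+\Oh(\sqrt n),\qquad
\frac{X_n-\mu_\alpha n}{\sqrt n}\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2).
\]
Both constants are positive if $\alpha$ is admissible, and both are zero otherwise.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:toll}, Proposition~\ref{prop:clt} applies to $G_\alpha$. By \eqref{eq:NG}, passing from $G_\alpha$ to $N_\alpha$ changes the random variable, its mean and its standard deviation by at most $1$, which preserves the three asymptotic statements. So does the shift of index in $\Bin_n=\Tree_{n+1}$. The last sentence of the theorem is proved in Sections~\ref{sec:mean} and~\ref{sec:var}.
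\end{proof}

\begin{rem}
Salez \cite{Salez} proved that the adjacency eigenvalues of finite trees are exactly the totally real algebraic integers. These are therefore the admissible numbers for the adjacency matrix of recursive trees. As in \cite{DW}, this result serves only to rephrase the hypothesis.
\end{rem}

\begin{rem}
The joint limit law noted in \cite{DW} follows as well. A linear combination of finitely many functions $G_\alpha$ has a bounded toll, so Proposition~\ref{prop:clt} and the Cram\'er--Wold device show that the corresponding multiplicities are jointly asymptotically normal.
\end{rem}

\begin{rem}
In \cite{DW,HJ}, the toll $h(T)$ is $F(T)$ minus the sum of $F$ over all root branches. For binary trees, with $F=0$ on the empty tree, this is our $f(T)$. For recursive trees, $f(T)=h(T)-h(T')$. Thus Proposition~\ref{prop:clt} also reproves the central limit theorem of Holmgren and Janson for all bounded tolls. Their theorem allows certain unbounded tolls too.
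\end{rem}

\subsection{The mean constants are positive}\label{sec:mean}

Since $G_\alpha(\Tree_1)=0$, formula \eqref{eq:mu} reads
\[
\mu_\alpha=\sum_{k=2}^\infty\frac{2\,\Prob(g_\alpha(\Tree_k)=1)}{k(k+1)}.
\]
If $G_\alpha$ is not identically zero, then a smallest tree with $G_\alpha>0$ has toll $1$, and so $\mu_\alpha>0$.

\medskip

Suppose that $\alpha$ is admissible, say $M_H^*y=\alpha y$ with $y\neq0$. We use the familiar construction with two equal branches (compare \cite{BES,DW}). Join the roots of two copies of $H$ to a new root, and label the resulting tree $K$ increasingly. The vector that equals $y$ on one copy, $-y$ on the other and $0$ at the new root lies in $W(K)$. Thus $G_\alpha(K)>0$, and $\mu_\alpha>0$.

\medskip

Conversely, a non-zero vector in $W(T)$ is non-zero on some root branch $H$, and its restriction to $H$ is an eigenvector of $M_H^*$ for $\alpha$. So if $\alpha$ is not admissible, then $G_\alpha=0$ and $N_\alpha\leq1$ on all trees, and $\mu_\alpha=\sigma_\alpha^2=0$.

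\subsection{The variance constants are positive}\label{sec:var}

Let $\alpha$ be admissible. We borrow from \cite{DW} the idea of exchanging a fringe subtree of high multiplicity for a path. Instead of conditioning on a reduced tree, we make one exchange at a time and apply the Cauchy--Schwarz inequality.

\medskip

Since $\mu_\alpha>0$, the family contains a tree $Q$ with $N_\alpha(Q)\geq6$. Let $P$ be a path in the family with as many vertices as $Q$. An eigenvector of a path is determined by its value at one end, so $N_\alpha(P)\leq1$. If $H$ is the fringe subtree of $T$ at a non-root vertex and $R$ is the rest of $T$, then $M_T$ and $M_R\oplus M_H$ differ in only two rows. Comparing ranks, we see that
\[
|N_\alpha(T)-N_\alpha(R)-N_\alpha(H)|\leq2.
\]
Replacing such a fringe subtree $Q$ by $P$ therefore lowers $N_\alpha$ by at least $6-1-4=1$.

\medskip

For a label $v\geq2$, let $\xi_v$ and $\eta_v$ be the indicators of the events that the fringe subtree of $\Tree_n$ at $v$ equals $Q$ and $P$ respectively, as an increasing tree. Replacing $Q$ by $P$ on the same set of labels is a bijection between these two events. As $\Tree_n$ is uniform,
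\[
\Ex\xi_v=\Ex\eta_v\qquad\text{and}\qquad\Ex\big(N_\alpha(\Tree_n)(\xi_v-\eta_v)\big)\geq\Ex\xi_v.
\]
For $H\in\{P,Q\}$, let $Z_H(T)$ be the number of non-root vertices of $T$ with fringe subtree $H$. Summing over $v$ gives
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(N_\alpha(\Tree_n),\,Z_Q(\Tree_n)-Z_P(\Tree_n)\big)\geq\Ex Z_Q(\Tree_n).
\end{equation}
The toll of $Z_H$ is $\mathbf 1\{T''=H\}$ for recursive trees and $\mathbf 1\{T'=H\}+\mathbf 1\{T''=H\}$ for binary trees. It is bounded, non-negative and not identically zero, and $Z_H(\Tree_1)=0$. By Proposition~\ref{prop:clt}, we have $\Ex Z_Q(\Tree_n)=\kappa n+\Oh(1)$ with $\kappa>0$, and $\Var\big(Z_Q(\Tree_n)-Z_P(\Tree_n)\big)\leq C'n$ for some constant $C'$. The Cauchy--Schwarz inequality turns \eqref{eq:cov} into
\[
\big(\kappa n+\Oh(1)\big)^2\leq C'n\,\Var N_\alpha(\Tree_n).
\]
Hence $\sigma_\alpha^2\geq\kappa^2/C'>0$, and the proof of Theorem~\ref{thm:main} is complete. \qed

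\end{document}
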